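\documentclass[11pt]{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amssymb,amsmath,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\guess}{\mathsf{guess}}
\newcommand{\detect}{\mathsf{detect}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\nmExt}{\mathsf{nmExt}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\Pass}{\mathsf{Pass}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Caught}{\mathsf{Caught}}
\newcommand{\Heavy}{\mathsf{Heavy}}

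\begin{document}

\title{Secure Message Transmission in Every Equilibrium against Strictly Timid Adversaries Whose Network Is Not 2-Connected}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure Message Transmission (SMT) lets a sender reach a receiver privately and reliably over several channels, some of which are corrupted. Fujita, Koshiba, and Yasunaga showed that all the channels may be corrupted if they are divided among rational ``timid'' adversaries, each of whom fears detection and wants the others to be detected. Their guarantee is that leaving the channels alone is \emph{one} Nash equilibrium. Other equilibria may break the protocol, and the adversaries cannot talk to each other.

We ask for security in \emph{every} exact or approximate Nash equilibrium. The adversaries may talk at any length, by broadcast and over private links that form a graph $G$. They are computationally unbounded and strictly timid with a known margin, and they have no mediator or binding contracts.

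First, we construct a one-round protocol without keys or a public channel. If $G$ is not 2-connected, then in every Nash equilibrium the message is delivered and stays hidden throughout the execution, up to exponentially small error. This covers any two adversaries, and any number who talk only by broadcast. The receiver must accept strings of unbounded length, which we show is necessary in one round. A three-round variant with strings of polynomial length still prevents the acceptance of a wrong message.

Next, we show that the condition on $G$ is tight for protocols in which the receiver declares detection. If $G$ is 2-connected, then for additive utilities every such protocol with the one-equilibrium guarantee has approximate equilibria, of any accuracy, in which the message is forged.
\end{abstract}

\section{Introduction}

Two parties who share no key can communicate with information-theoretic security if they are joined by enough independent channels. This is the problem of Secure Message Transmission (SMT), due to Dolev, Dwork, Waarts, and Yung~\cite{DDWY93}. Perfect security requires that a majority of the channels be uncorrupted. With an authentic public channel and a small error probability, one uncorrupted channel suffices~\cite{FW00,GO08,SJST11}. In either case the users must trust some part of the network.

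Fujita, Koshiba, and Yasunaga~\cite{FKY} proposed to replace this trust by a conflict of interest. In their model all the channels may be corrupted, but by different adversaries. Each adversary is \emph{timid}: it wants to violate security, wants to escape detection, and wants its rivals to be detected. A \emph{strictly} timid adversary would rather let the message through than be detected. They constructed protocols for which the passive behavior of all adversaries is a Nash equilibrium.

This leaves open whether the conflict actually prevents cooperation. Consider their one-round protocol for majority corruption. It checks each pair of channels for consistency and blames both channels if the check fails. Suppose that every adversary discards what it reads and delivers its part of one fixed valid encoding. The receiver accepts a message unrelated to the one sent, and nobody is detected. No adversary can expose a rival without exposing itself. So this is also a Nash equilibrium, and every adversary prefers it to the passive one. It requires no communication. Adversaries who can communicate can also exchange their shares and read the message without affecting any check.

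We therefore ask whether a protocol can be secure in \emph{all} equilibria, even when the adversaries hold every channel and are free to talk. We show that the answer is determined by the connectivity of the adversaries' own network.

\subsection{Our Results}

Let $\lambda\ge2$ computationally unbounded adversaries divide the $n$ channels among themselves. Before delivering anything, they may talk for any finite number of rounds over a broadcast channel and over private links forming a graph $G$. They toss coins independently, make no binding agreements, and deviate one at a time. Their utilities lie in $[0,1]$ and are strictly timid with a margin $\gamma$ (Section~\ref{sec:game}). Our protocols depend on $\gamma$, but not otherwise on the utilities, nor on $\lambda$, $G$, or the division of the channels.

Our main result is a one-round protocol with the following guarantee (Theorem~\ref{thm:main}). Passive behavior is a Nash equilibrium with perfect security, as in~\cite{FKY}. Moreover, if $G$ is not 2-connected, then in \emph{every} $\varepsilon$-Nash equilibrium both the probability of failed delivery and the leakage to each adversary are at most
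\[
2^{-\kappa}+10\varepsilon/\gamma^2,
\]
where $\kappa$ is a security parameter. The sender runs in polynomial time. The condition on $G$ holds for two adversaries with a private link, for any number of adversaries who talk only by broadcast, and for all trees.

The protocol rests on a property of its encoding that involves no game theory (Lemma~\ref{lem:code}). However long the adversaries talk, if they deliver a valid word after forging or learning about the message, then one of them can confine a string delivered by a rival to an exponentially small fraction of all strings. The protocol rewards such predictions, so a successful collusion gives someone a reason to betray it. The proof applies a non-malleable extractor in the reverse of the usual direction: the delivered strings are the sources, and the sender's strings are treated as their tampered versions.

We then show that the condition on $G$ is necessary. Suppose that $G$ is 2-connected and the utilities are additive. Take any protocol, with any number of rounds, in which the receiver declares detection and passive behavior is a correct equilibrium. For every $\varepsilon>0$, it has an $\varepsilon$-equilibrium in which a forged message is accepted (Theorem~\ref{thm:conn}). The two results give an exact characterization (Corollary~\ref{cor:char}).

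The receiver of our main protocol accepts arbitrarily long strings. No private one-round protocol can guarantee delivery in all equilibria without this (Theorem~\ref{thm:finite}). We also give a three-round protocol in which the receiver reads only polynomially many bits (Theorem~\ref{thm:short}). It guarantees that forgery, and leakage during the first round, are detected. If $\lambda\ge3$, this needs just one rational adversary, whose removal disconnects $G$. All the others may be malicious. Table~\ref{tb:results} lists the results.

\begin{table}[t]
\centering
\caption{SMT When Strictly Timid Adversaries Hold All the Channels}\label{tb:results}
\medskip
\footnotesize
\begin{tabular}{cccccc}\hline
\textbf{Graph $G$} & \textbf{Equilibria} & \textbf{Guarantee} & \textbf{Rounds} & \textbf{Bits read} & \textbf{Protocol}\\\hline
No talk & One & Delivery, privacy & 1 & Polynomial & Exists (\cite{FKY})\\
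Not 2-connected & All & Delivery, privacy & 1 & Unbounded & Exists (Thm.~\ref{thm:main})\\
Not 2-connected & All & No forgery & 3 & Polynomial & Exists (Thm.~\ref{thm:short})\\
Any & All & Delivery, privacy & 1 & Bounded & None (Thm.~\ref{thm:finite})\\
2-connected & All & No forgery & Any & Any & None (Thm.~\ref{thm:conn})\\\hline
\multicolumn{6}{l}{``All'' includes approximate equilibria. Detection is declared by the receiver.}
\end{tabular}
\end{table}

Two features of the model limit these results. Privacy concerns what an adversary knows while the receiver is still listening. Afterwards the adversaries could pool their data and decode, since they hold all the channels. Also, the deviations that upset collusion may take exponential time, so the results say nothing about equilibria among polynomial-time adversaries.

\subsection{Related Work}

The closest work is~\cite{FKY}, from which we take the game and the preferences. Rational adversaries were used earlier for Byzantine agreement~\cite{GKTZ12}, and timid adversaries were later studied for broadcast~\cite{YY23,OY25}. We know of no earlier SMT protocol that is secure in all equilibria when every channel is corrupted.

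Rewarding a colluder for betrayal is a known idea. It appears in outsourced computation~\cite{DWAMM17} and in verifiable secret sharing~\cite{GKMN25}. In \emph{secret sharing with snitching}~\cite{DFLM24,BDFLM25}, illegal reconstruction gives some shareholder a proof of it. Those schemes assume that certain tasks are infeasible to compute in a distributed way. Kelkar et al.~\cite{KGPBW25} study cryptographic whistleblowing in general, and prove an impossibility result when colluders can impose penalties on defectors. Such penalties are absent from our model. Our protocols use no computational assumption. They also prevent forgery, although the judge is a receiver who sees only what the adversaries deliver.

Non-malleable secret sharing~\cite{GK18} tolerates separate tampering with every share, and leakage-resilient schemes~\cite{ADKO15,KMS19} tolerate a bounded amount of communication. These notions allow the message to be replaced by an unrelated one, and give no guarantee against unbounded communication. Our encoding uses two-source non-malleable extractors, defined in~\cite{CG14} and constructed in~\cite{CGL16}, and the algebraic manipulation detection (AMD) code of~\cite{CDFPW08}. Summing labeled extractor calls over pairs of sources follows~\cite{CGGL20}. Giving the two sources very different lengths, so that one can be treated as leakage from the other, follows~\cite{GK18}.

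In economic terms, we ask for full rather than partial implementation. The bids in our main protocol are an \emph{integer game}, a device from Maskin's mechanism~\cite{Mas99}; see~\cite{Jac92} for a critique of unbounded mechanisms. The bids only remove equilibria in which the receiver rejects, and our three-round protocol does not use them. Our impossibility proofs use two standard ideas, the replacement of a mediator by cheap talk~\cite{For90,Bar92,ADGH06} and babbling equilibria~\cite{CS82}.

\subsection{Organization}

Section~\ref{sec:smt} fixes the communication model, and Section~\ref{sec:game} defines the game. Section~\ref{sec:main} gives the main protocol, Section~\ref{sec:imp} the impossibility results, and Section~\ref{sec:short} the protocol with short strings. Section~\ref{sec:concl} concludes. The appendices describe the extractors and prove Lemma~\ref{lem:code}.

\section{Secure Message Transmission}\label{sec:smt}

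We write $[n]=\{1,\dots,n\}$, and $\Delta(\cdot,\cdot)$ for statistical distance. Logarithms are to base two.

A sender $\calS$ and a receiver $\calR$ are joined by $n\ge2$ channels. They have no shared key and no public channel. A protocol has a fixed number of rounds, in each of which one party sends a string on every channel. The sender starts with a message $M_S$ from a finite set $\calM$, where $|\calM|\ge2$. At the end, $\calR$ outputs $M_R\in\calM\cup\{\bot\}$ and declares detection on a set $D\subseteq[n]$ of channels. (In~\cite{FKY} the sender may also declare detection. This is of no use in a one-round protocol.) We assume that $\calS$ tosses a bounded number of coins and that $\calS$ and $\calR$ send strings of bounded length. An adversary may place any finite string on a channel it holds.

We need two known results. Both will be used by the adversaries in Section~\ref{sec:imp}.

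\begin{theorem}[\cite{FW00,GO08,SJST11}]\label{thm:pd}
Suppose that the two parties also have an authentic public channel. For every $\xi>0$ there is a protocol that, against a malicious adversary holding all but one of the $n$ channels, is perfectly private and delivers the message except with probability $\xi$.
\end{theorem}

\begin{theorem}[\cite{RB89,CDDHR99}]\label{thm:mpc}
Let $\lambda\ge3$ parties have a broadcast channel and pairwise private links. Consider a trusted party that works in a bounded number of stages, with inputs, outputs, and coins of bounded length. For every $\xi>0$, the parties can emulate it in a bounded number of rounds, with guaranteed output delivery and statistical security error $\xi$, against one actively corrupted party.
\end{theorem}

\section{SMT against Communicating Rational Adversaries}\label{sec:game}

A \emph{configuration} consists of a partition of $[n]$ into nonempty sets $I_1,\dots,I_\lambda$, where $\lambda\ge2$, and a graph $G$ on $[\lambda]$. Adversary $j$ holds the channels in $I_j$. The graph is \emph{2-connected} if it has at least three vertices and is connected after the removal of any one vertex.

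\paragraph{The SMT Game.}
Fix a protocol, a configuration, a distribution for $M_S$, and a number $\rho\ge0$. Each round of the protocol is played as follows.
\begin{enumerate}
\item Each adversary reads the strings sent on its channels.
\item The adversaries talk for $\rho$ steps. In each step, every adversary simultaneously broadcasts a finite string and sends a private finite string to each neighbor in $G$. Neither $\calS$ nor $\calR$ hears the talk.
\item The adversaries simultaneously choose the strings delivered on their channels.
\end{enumerate}
With its last delivery, adversary $j$ chooses a guess $M_j\in\calM$. Let $\suc$, $\guess_j$, and $\detect_j$ be the indicators of $M_R=M_S$, of $M_j=M_S$, and of $D\cap I_j\ne\emptyset$. Adversary $j$ receives the utility
\[
U_j(\guess_j,\suc,(\detect_1,\dots,\detect_\lambda))\in[0,1].
\]

The view $\View_j$ consists of everything that $j$ has read, heard, and chosen. A strategy assigns to each partial view a distribution over the next action, and different adversaries randomize independently. A strategy profile is an \emph{$\varepsilon$-equilibrium} if no adversary can raise its expected utility by more than $\varepsilon$ by changing its own strategy. A Nash equilibrium is a $0$-equilibrium.

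The \emph{error} of a profile is $\Pr[M_R\ne M_S]$. Its \emph{leakage} is at most $\delta$ if, for every $j$, there is a random variable $Q_j$ independent of $M_S$ such that
\[
\Delta\bigl((M_S,\View_j),(M_S,Q_j)\bigr)\le\delta .
\]

In the \emph{passive} profile, each adversary $j$ stays silent, delivers every string unchanged, and makes a fixed guess that maximizes $\E[U_j(\guess_j,1,\mathbf 0)]$. For a uniform message all guesses are equally good, and this is the harmless behavior of~\cite{FKY}.

\begin{definition}[Security in Every Equilibrium]\label{def:sec}
A protocol is \emph{$(\delta,c)$-secure in every equilibrium}, for a configuration and utilities $U_1,\dots,U_\lambda$, if the following hold for every $\rho$ and every distribution of $M_S$.
\begin{enumerate}
\item The passive profile is a Nash equilibrium with error $0$ and leakage $0$.
\item For every $\varepsilon\ge0$, every $\varepsilon$-equilibrium has error and leakage at most $\delta+c\varepsilon$.
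\end{enumerate}
\end{definition}

The first condition, for $\rho=0$ and a uniform message, is the guarantee proved in~\cite{FKY}.

\subsection*{Timid Adversaries}

For $\gamma>0$, we call $U_j$ \emph{$\gamma$-timid} if, for all $g,s,s'\in\bin$ and $d,d'\in\bin^\lambda$,
\begin{enumerate}
\item $U_j(g,0,d)\ge U_j(g,1,d)$;
\item $U_j(g,s,d)\ge U_j(g,s',d')+\gamma$ if $d_j=0$ and $d'_j=1$; and
\item $U_j(g,s,d)\ge U_j(g,s,d')+\gamma$ if $d$ arises from $d'$ by changing one entry, other than the $j$th, from $0$ to $1$.
\end{enumerate}
These are the strictly timid preferences of~\cite{FKY}, with an explicit margin. Condition~2 corresponds to their inequality $u_2'>u_3''$. We assume nothing about how $U_j$ depends on $g$. Since $\gamma$ can always be decreased, we take $\gamma\in\{1/2,1/4,\dots\}$ throughout.

We say that $j$ \emph{wins} if $\suc=0$ and $j$ is the only undetected adversary. The three conditions imply the following.
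\begin{quote}
(W) For a fixed value of $\guess_j$, winning maximizes $U_j$. It is better by at least $\gamma$ than any outcome with a different set of detected adversaries.
\end{quote}

\section{A Protocol Secure in Every Equilibrium}\label{sec:main}

\subsection{The Encoding}\label{sec:enc}

Given a security parameter $\kappa\ge1$, fix an integer
\begin{equation}\label{eq:ell}
\ell\ge\max\{\log|\calM|,\ \kappa+\log(16/\gamma)\},
\end{equation}
and regard $\calM$ as a subset of the field $\F$ of size $2^\ell$. Define subsets of $\bin^{3\ell}$ by
\[
C_m=\{(m,r,r^3+mr):r\in\F\},\qquad C=\bigcup_{m\in\calM}C_m .
\]
Each $C_m$ has density $2^{-2\ell}$, and $C$ has density at most $2^{-\ell}$. This is the AMD code of~\cite{CDFPW08}. For $Y$ uniform in $C_m$ and any fixed $e\ne0$,
\begin{equation}\label{eq:amd}
\Pr[Y\oplus e\in C]\le2^{1-\ell}.
\end{equation}
Indeed, for $e=(e_1,e_2,e_3)$ the event forces $r$ to be a root of the nonzero polynomial $e_2r^2+(e_2^2+e_1)r+e_2^3+(m+e_1)e_2+e_3$.

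Appendix~\ref{sec:ext} defines a length $N=\mathrm{poly}(n,\ell)$, with $N>3\ell$, and a polynomial-time function $F\colon(\bin^N)^n\to\bin^{3\ell}$. A \emph{word} is a tuple $w=(w_1,\dots,w_n)$ with $w_u=(x_u,a_u)\in\bin^N\times\bin^{3\ell}$. Its value is
\[
\val(w)=a_1\oplus\dots\oplus a_n\oplus F(x_1,\dots,x_n).
\]
The encoder $\Enc(m)$ picks $Y\in C_m$ and $x=(x_1,\dots,x_n)$ uniformly, and then picks $a_1,\dots,a_n$ uniformly subject to $\val(w)=Y$. Thus $w$ is a uniform word conditioned on $\val(w)\in C_m$. As in any additive sharing,
\begin{equation}\label{eq:indep}
\text{for } I\subsetneq[n],\ \text{the pair } (x,(a_u)_{u\in I}) \text{ is uniform and independent of } (M_S,Y).
\end{equation}

\paragraph{Watchers.}
Suppose that $G$ is not 2-connected. We choose two disjoint nonempty sets $J_A,J_B$ of adversaries, called the \emph{sides}, and a record $T$ of the first round.
\begin{itemize}
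\item If $\lambda=2$, each side is one adversary, and $T$ consists of all the talk.
\item If $\lambda\ge3$, choose $v$ such that $G-v$ is disconnected. Split the other adversaries into two sides with no edge between them. Let $T$ be the view of $v$ through its first delivery.
\end{itemize}
Let $A$ and $B$ be the sets of channels held by $J_A$ and $J_B$. Choose one channel from each side, and name the sides so that these channels are $i\in A$ and $k\in B$ with $i<k$. For $u\in\{i,k\}$, the \emph{watcher} of $u$ is $v$ if $\lambda\ge3$, and the adversary not holding $u$ if $\lambda=2$. In both cases the watcher knows $T$ and does not hold $u$. These choices are made only in the analysis.

\begin{lemma}\label{lem:code}
Suppose that $G$ is not 2-connected. Fix any $\rho$ and any strategies for a first round in which $\calS$ sends $w\gets\Enc(m)$ and the adversaries deliver a word $w'=((x'_u,a'_u))_{u\in[n]}$, possibly with other data. There are functions $L_i,L_k$ and random variables $Q_1,\dots,Q_\lambda$, none depending on $m$, with the following properties. Each $L_u(T)$ is a subset of $\bin^N$ of size at most $2^{N-3\ell}$. Define the events
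\[
\Hit_u=\{x'_u\in L_u(T)\},\qquad \Hit=\Hit_i\vee\Hit_k,\qquad \Pass=\neg\Hit\wedge\{\val(w')\in C\}.
\]
Then, for every $m\in\calM$,
\begin{enumerate}
\item[(a)] $\Pr[\Pass\wedge\val(w')\ne\val(w)]\le10\cdot2^{-\ell}$; and
\item[(b)] $\Pr[\Pass\wedge\View_j\in\Gamma]\le\Pr[Q_j\in\Gamma]+8\cdot2^{-\ell}$ for every $j$ and every set $\Gamma$, where $\View_j$ is taken at the end of this round.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:proof}.

\subsection{Our Protocol}

The sender transmits only $\Enc(M_S)$. The receiver, however, lets each channel carry two further kinds of data.

A \emph{claim} is a triple $(u,z,K)$ with $u\in[n]$, $z\in\bin^N$, and $K\subseteq[n]\setminus\{u\}$. It is \emph{true} if $x'_u=z$. A true claim asks the receiver to spare the channels in $K$ and to blame all the others. Every claim carries a small risk $\pi$ of a penalty. We choose $\pi$ so that blind guessing does not pay, while claiming every element of $L_u(T)$ is almost free.

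A \emph{bid} is a pair $(b,K)$ with $b$ a nonnegative integer and $K\subsetneq[n]$. After a rejection, the highest bid occasionally decides who is spared. Any bid can be exceeded, so rejections are unstable.

The string delivered on channel $u$ is parsed as $w'_u$, a set of claims, and a bid. Missing or malformed parts are read as the zero string, the empty set, and $(0,\emptyset)$, respectively. We fix an order on all possible claims. The protocol is given in Figure~\ref{fig:one}. We write $\Acc$ for the event that the receiver accepts.

\begin{figure}[t]
\begin{framed}
Let $\pi=2^{\ell-N}$ and $\eta=\gamma/4$.
\begin{enumerate}
\item $\calS$ computes $w\gets\Enc(M_S)$ and sends $w_u$ on channel $u$, for each $u\in[n]$.
\item $\calR$ obtains the word $w'$, the set of all claims, and $n$ bids. It \emph{penalizes} each claim independently with probability $\pi$, and applies the first rule that fits.
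\begin{enumerate}
\item If some claim is penalized or $\val(w')\notin C$, set $D=[n]$.
\item If some claim is true, take the first true claim $(u,z,K)$ and set $D=[n]\setminus K$.
\item Otherwise \emph{accept}: output the $m'$ with $\val(w')\in C_{m'}$, declare $D=\emptyset$, and stop.
\end{enumerate}
\item With probability $\eta$, $\calR$ takes the bid $(b,K)$ with the largest $b$, breaking ties by channel number, and replaces $D$ by $[n]\setminus K$. In any case it outputs $\bot$ and declares $D$.
\end{enumerate}
\end{framed}
\caption{Protocol 1}\label{fig:one}
\end{figure}

The sender runs in time $\mathrm{poly}(n,\ell)$. The receiver runs in time polynomial in $n$, $\ell$, and the length of what it receives.

\begin{theorem}\label{thm:main}
Let $\ell$ satisfy~\eqref{eq:ell}. For every configuration in which $G$ is not 2-connected, and for all $\gamma$-timid utilities, Protocol~1 is $(2^{-\kappa},10/\gamma^2)$-secure in every equilibrium.
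\end{theorem}

\begin{proof}
Write $Y=\val(w)$ and $Y'=\val(w')$.

\medskip\noindent\emph{The passive profile.}
Its error is $0$, and its leakage is $0$ by~\eqref{eq:indep}. Let $j$ use any strategy while the others are passive. By~\eqref{eq:indep}, $M_j$ is independent of $M_S$. Hence $\E[U_j(\guess_j,1,\mathbf0)]$ is at most the passive utility. Define the \emph{gain} as the utility of $j$ minus $U_j(\guess_j,1,\mathbf0)$. It suffices to show that the expected gain is not positive.

Let $\Caught$ be the event that the set $D$ of Step~2 meets $I_j$. Given any execution up to Step~2 in which $\Caught$ occurs, the expected gain is at most $-(1-\eta)\gamma+\eta\le-\gamma/2$. If rule~(b) selects a claim about a channel in $I_j$, then $\Caught$ occurs, because a claim cannot spare its own subject. So outside $\Caught$ the gain is $0$, unless one of the following happens:
\begin{itemize}
\item $E_1$: no claim is penalized, and some claim about a channel outside $I_j$ is true;
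\item $E_2$: $Y'\in C$ and $Y'\ne Y$.
\end{itemize}
Condition on $\View_j$, and let $t$ be the number of claims. A claim about a channel outside $I_j$ is true with probability $2^{-N}=2^{-\ell}\pi$. Thus $E_1$ has probability at most $2^{-\ell}\,t\pi(1-\pi)^t$. Some claim is penalized with probability at least $t\pi(1-\pi)^{t-1}$, and then $\Caught$ occurs. Averaging gives $\Pr[E_1]\le2^{-\ell}\Pr[\Caught]$.

The offset $Y\oplus Y'$ is determined by $x$ and $\View_j$, so it is independent of $(M_S,Y)$ by~\eqref{eq:indep}. By~\eqref{eq:amd}, $\Pr[E_2]\le2^{1-\ell}\Pr[Y'\ne Y]$. It follows that $\Pr[\Caught]\ge\Pr[Y'\notin C]\ge\frac12\Pr[Y'\ne Y]$, and so $\Pr[E_2]\le4\cdot2^{-\ell}\Pr[\Caught]$. The gain never exceeds $1$. Its expectation is therefore at most
\[
(5\cdot2^{-\ell}-\gamma/2)\Pr[\Caught]\le0 .
\]

Now fix an $\varepsilon$-equilibrium. We consider two deviations. Each changes only claims or bids, after the talk has ended. We compare it with the original execution, keeping all other random choices fixed. In particular, all guesses stay the same.

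\medskip\noindent\emph{Rejection is rare.}
Let $E_3$ be the event that Step~3 is reached and uses the bids, so that $\Pr[E_3]=\eta\Pr[\neg\Acc]$. Let $j$ replace each of its bids by $(b,I_j)$ for a constant $b$. Outside $E_3$ the outcome is unchanged. On $E_3$, adversary $j$ now wins, unless another adversary bids at least $b$. The probability of such a bid tends to $0$ as $b\to\infty$. By~(W),
\[
\varepsilon\ge\gamma\Pr[E_3\wedge j\text{ does not win in the original execution}].
\]
Adversaries $1$ and $2$ cannot both win. Adding their two inequalities gives $2\varepsilon\ge\gamma\Pr[E_3]$, that is,
\begin{equation}\label{eq:rej}
\Pr[\neg\Acc]\le8\varepsilon/\gamma^2 .
\end{equation}

\medskip\noindent\emph{Acceptance with a hit is rare.}
Apply Lemma~\ref{lem:code} to the equilibrium strategies. Let $u\in\{i,k\}$, and let $j$ be its watcher. Let $j$ sample its action as before, and then add the claims $(u,z,I_j)$ for all $z\in L_u(T)$. Some new claim is penalized with probability at most $2^{N-3\ell}\pi=2^{-2\ell}$. We may therefore pretend that new claims are never penalized, at a cost of $2^{-2\ell}$ in expected utility.

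If $\Hit_u$ fails, or if the original execution used rule~(a), the outcome is unchanged. Suppose that $\Hit_u$ holds. If the original execution used rule~(b), the set $D$ of Step~2 either stays the same or becomes $[n]\setminus I_j$. Step~3 acts as before, so $j$ loses nothing by~(W). If the original execution accepted, then $(u,x'_u,I_j)$ is now the only true claim. So $j$ wins with probability at least $1-\eta$, and its expected utility rises by at least $(1-\eta)\gamma-\eta\ge\gamma/2$. Hence $\varepsilon\ge(\gamma/2)\Pr[\Acc\wedge\Hit_u]-2^{-2\ell}$. Summing over $u$,
\begin{equation}\label{eq:hit}
\Pr[\Acc\wedge\Hit]\le4(\varepsilon+2^{-2\ell})/\gamma .
\end{equation}

\medskip\noindent\emph{Error and leakage.}
Let $E_4=\Acc\wedge\neg\Hit$. This event implies $\Pass$. By~\eqref{eq:rej}, \eqref{eq:hit}, and $\gamma\le1/2$,
\[
\Pr[\neg E_4]\le10\varepsilon/\gamma^2+4\cdot2^{-\ell}/\gamma .
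\]
On $E_4$, the output is correct unless $Y'\ne Y$. By Lemma~\ref{lem:code}(a), the error is at most $\Pr[\neg E_4]+10\cdot2^{-\ell}$. Next, let $\Gamma$ be any set of pairs of a message and a view, and take $Q_j$ independent of $M_S$. Applying Lemma~\ref{lem:code}(b) for each message and averaging gives
\[
\Pr[(M_S,\View_j)\in\Gamma]\le\Pr[(M_S,Q_j)\in\Gamma]+\Pr[\neg E_4]+8\cdot2^{-\ell}.
\]
So the error and the leakage are both at most $10\varepsilon/\gamma^2+14\cdot2^{-\ell}/\gamma$. By~\eqref{eq:ell}, the second term is at most $2^{-\kappa}$.
\end{proof}

By~\eqref{eq:rej}, the receiver never rejects in an exact Nash equilibrium. Every claim risks a penalty, so no claim is ever sent in such an equilibrium. The long lists occur only in deviations.

\section{Impossibility Results}\label{sec:imp}

\subsection{Adversaries with a 2-Connected Network}

If $G$ is 2-connected, the adversaries can run a private copy of the sender. We call the utilities \emph{additive} if there are constants $c_1,c_2,c_3\ge0$ such that
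\[
U_j=c_1(1-\suc)+c_2(1-\detect_j)+c_3\sum_{j'\ne j}\detect_{j'}\qquad\text{for all } j.
\]

\begin{theorem}\label{thm:conn}
Let $G$ be 2-connected, the utilities additive, and $M_S$ uniform. Consider any protocol whose passive profile, for $\rho=0$, is a Nash equilibrium with error $0$. For every $\varepsilon>0$ there are a number $\rho$ and an $\varepsilon$-equilibrium in which
\[
\Pr[M_R\notin\{M_S,\bot\}]\ge1-1/|\calM|-\varepsilon .
\]
\end{theorem}

\begin{proof}
First give the adversaries a trusted party. It picks a uniform $m^*\in\calM$ and runs a copy $\calS^*$ of the sender on $m^*$. In a round of the sender, it hands each adversary the strings that $\calS^*$ sends on that adversary's channels. The adversary is told to deliver these to $\calR$. In a round of the receiver, each adversary is told to pass the strings it reads to $\calS^*$ and to deliver empty strings to the real sender. The trusted party truncates its inputs to the maximum length of a string sent by $\calR$. Guesses are arbitrary.

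If everyone obeys, then $M_R=m^*$. Let $d_0$ be the expectation of the last two terms of $U_j$ in a passive execution. The obedient utility of $j$ is $c_1\Pr[m^*\ne M_S]+d_0$.

Suppose that $j$ alone deviates, and let $d$ be the new expectation of those two terms. The interaction of $\calS^*$ and $\calR$ is an execution of the original game, on message $m^*$, in which everyone but $j$ is passive. Indeed, $j$ can simulate $M_S$ and the real sender by itself, since the others deliver only empty strings to that sender. The passive profile is a Nash equilibrium, so $c_1\Pr[M_R\ne m^*]+d\le d_0$. The utility of the deviation is therefore
\begin{align*}
c_1\Pr[M_R\ne M_S]+d&\le c_1\Pr[m^*\ne M_S]+c_1\Pr[M_R\ne m^*]+d\\
&\le c_1\Pr[m^*\ne M_S]+d_0 .
\end{align*}
Thus obedience is a Nash equilibrium of the game with the trusted party.

We now remove the trusted party. By Menger's theorem, two nonadjacent adversaries are joined by two paths in $G$ with no common inner vertex. A third adversary lies on at most one of them. Theorem~\ref{thm:pd}, with these paths as the channels and the broadcast as the public channel, gives the pair a private link with arbitrarily small error, as in~\cite{GO08}. Over these links the adversaries emulate the trusted party by Theorem~\ref{thm:mpc}. Choose the errors so that the total security error is at most $\varepsilon/2$, and choose $\rho$ large enough for each stage.

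Utilities lie in $[0,1]$. So the obedient utility changes by at most $\varepsilon/2$, and the utility of any unilateral deviation is within $\varepsilon/2$ of that of some deviation in the game with the trusted party. The new profile is an $\varepsilon$-equilibrium. In it, $(M_S,M_R)$ is within distance $\varepsilon/2$ of two independent uniform messages.
\end{proof}

\begin{corollary}\label{cor:char}
Fix a configuration, a margin $\gamma\le1/(2\lambda+1)$, and $0<\delta<1/2$. The following are equivalent.
\begin{enumerate}
\item For some $c$, there is a protocol that is $(\delta,c)$-secure in every equilibrium for all $\gamma$-timid utilities.
\item $G$ is not 2-connected.
\end{enumerate}
\end{corollary}

\begin{proof}
The second statement implies the first by Theorem~\ref{thm:main}. Conversely, the additive utilities with $c_1=c_3=\gamma$ and $c_2=(\lambda+1)\gamma$ take values in $[0,1]$ and are $\gamma$-timid. If $G$ is 2-connected, Theorem~\ref{thm:conn} gives $\varepsilon$-equilibria with error at least $1/2-\varepsilon$. This exceeds $\delta+c\varepsilon$ for small $\varepsilon$.
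\end{proof}

\subsection{Receivers That Read Boundedly Many Bits}

\begin{theorem}\label{thm:finite}
Let $M_S$ be uniform. Consider a one-round protocol whose receiver reads a bounded prefix of each delivered string, and a configuration for which the passive profile has leakage $0$. For every $\rho$ and all utilities, some Nash equilibrium has error at least $1-1/|\calM|$.
\end{theorem}

\begin{proof}
Consider the game in which each adversary, without reading or hearing anything, chooses a guess and the prefixes delivered on its channels. This game is finite, so it has a mixed Nash equilibrium. Let the adversaries stay silent and play it in the SMT game. What adversary $j$ reads is independent of $M_S$, and the choices of the others are independent of both. Hence every deviation of $j$ has the same utility as some mixed strategy of the finite game. So the profile is a Nash equilibrium, and in it $M_R$ is independent of $M_S$.
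\end{proof}

\section{Short Strings and Malicious Adversaries}\label{sec:short}

We now drop the bids and compress the lists. The receiver announces a hash of each $x'_u$. The hash is long enough to single out an element of $L_u(T)$, but too short to make blind guessing profitable. Delivery is no longer guaranteed in every equilibrium. The remaining guarantees need only the watchers to be rational.

Identify $\bin^N$ with the field of size $2^N$. For $\omega\ne0$, let $h_\omega(z)$ be the first $N-2\ell$ bits of $\omega z$. Every value of $h_\omega$ has exactly $2^{2\ell}$ preimages. For $z\ne z'$ and a uniform nonzero $\omega$, we have $\Pr[h_\omega(z)=h_\omega(z')]\le2^{2\ell-N}$. The protocol is given in Figure~\ref{fig:two}. Both parties run in time $\mathrm{poly}(n,\ell)$, whatever the adversaries do. Whenever the receiver rejects, some adversary is detected.

\begin{figure}[t]
\begin{framed}
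Let $\pi=2^{-\ell}$.
\begin{enumerate}
\item $\calS$ computes $w\gets\Enc(M_S)$ and sends $w_u$ on channel $u$. $\calR$ obtains a word $w'$.
\item $\calR$ picks a uniform $\omega\ne0$ and sends $(\omega,h_\omega(x'_1),\dots,h_\omega(x'_n))$ on every channel.
\item $\calS$ sends empty strings. $\calR$ reads at most one claim from each channel and orders the claims by the channel that carried them. It penalizes each claim independently with probability $\pi$ and applies rules (a)--(c) of Protocol~1. Under rule (a) or (b), it outputs $\bot$ and declares $D$.
\end{enumerate}
\end{framed}
\caption{Protocol 2}\label{fig:two}
\end{figure}

\begin{theorem}\label{thm:short}
Let $\ell$ satisfy~\eqref{eq:ell}. Protocol~2 has the following properties, for every $\rho$ and every distribution of $M_S$.
\begin{enumerate}
\item For $\gamma$-timid utilities, the passive profile is a Nash equilibrium with error and leakage $0$.
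\item Suppose that $G$ is not 2-connected. Consider a profile in which each watcher is $\gamma$-timid and cannot gain more than $\varepsilon$ by deviating, while the other adversaries behave arbitrarily. Let $\delta=2^{-\kappa}+2\varepsilon/\gamma$. Then $\Pr[M_R\notin\{M_S,\bot\}]\le\delta$. Moreover, let $\View^1_j$ be the view of $j$ at the end of the first round. There is $Q_j$ independent of $M_S$ such that, for every set $\Gamma$,
\[
\Pr[\Acc\wedge(M_S,\View^1_j)\in\Gamma]\le\Pr[(M_S,Q_j)\in\Gamma]+\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let all adversaries except $j$ be passive. The hashes depend only on $\omega$, on $x$, and on what $j$ delivered. So by~\eqref{eq:indep}, the pair $(x,\View_j)$ is still independent of $(M_S,Y)$. Given $\View_j$, each $x_u$ with $u\notin I_j$ is uniform on $2^{2\ell}$ strings. A claim about it is thus true with probability at most $2^{-2\ell}=2^{-\ell}\pi$. With these two facts, the analysis of the passive profile in Theorem~\ref{thm:main} applies with $\eta=0$.

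For the second part, apply Lemma~\ref{lem:code} to the first round. Let $j$ be the watcher of $u\in\{i,k\}$, and fix one channel of $j$. Consider the following change to the last action of $j$. If exactly one $z\in L_u(T)$ satisfies $h_\omega(z)=h_\omega(x'_u)$, then $j$ sends the claim $(u,z,I_j)$ on that channel, in place of whatever it would have sent. It can do so because it reads the hashes directly from its own channels.

Compare this with an idealized execution. In it, $j$ sends $(u,x'_u,I_j)$ on that channel exactly when $\Hit_u$ holds, and the channel incurs a penalty only if it did so originally. Since $\omega$ is independent of $(T,x'_u)$, some $z\in L_u(T)\setminus\{x'_u\}$ collides with $x'_u$ with probability at most $2^{N-3\ell}\cdot2^{2\ell-N}=2^{-\ell}$. A new penalty occurs with probability at most $2^{-\ell}$. So the deviation agrees with the idealized execution except with probability $2\cdot2^{-\ell}$.

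In the idealized execution, either the original outcome is unchanged or $j$ wins, and $j$ wins on $\Acc\wedge\Hit_u$. By~(W), $\varepsilon\ge\gamma\Pr[\Acc\wedge\Hit_u]-2\cdot2^{-\ell}$. Hence
\[
\Pr[\Acc\wedge\Hit]\le2\varepsilon/\gamma+4\cdot2^{-\ell}/\gamma .
\]
The event $\Acc\wedge\neg\Hit$ implies $\Pass$. Both bounds now follow from Lemma~\ref{lem:code}, averaged over $M_S$, and from $14\cdot2^{-\ell}/\gamma\le2^{-\kappa}$.
\end{proof}

If $\lambda\ge3$ and the adversaries talk only by broadcast, any one of them can serve as $v$. A single rational $\gamma$-timid adversary then protects the receiver from forgery, even if all the remaining channels are held by malicious ones.

\section{Conclusions}\label{sec:concl}

Rivalry among strictly timid, computationally unbounded adversaries can replace the assumption of an uncorrupted channel. In the sense of Definition~\ref{def:sec}, it does so in every equilibrium exactly when their private network is not 2-connected.

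Several questions remain. Our security is perfect in the passive equilibrium and statistical in the others, and we do not know whether it can be perfect in all of them. Theorem~\ref{thm:conn} gives approximate equilibria, and it does not cover protocols in which the sender declares detection. It would also be useful to treat deviations by coalitions, and adversaries who are timid but not strictly so.

\begin{thebibliography}{99}
\small
\bibitem{ADGH06} I.~Abraham, D.~Dolev, R.~Gonen, and J.~Y. Halpern. Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation. In \emph{PODC}, 2006.
\bibitem{ADKO15} D.~Aggarwal, S.~Dziembowski, T.~Kazana, and M.~Obremski. Leakage-resilient non-malleable codes. In \emph{TCC}, 2015.
\bibitem{Bar92} I.~B\'ar\'any. Fair distribution protocols or how the players replace fortune. \emph{Math. Oper. Res.}, 17(2), 1992.
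\bibitem{BDFLM25} J.~Bormet, S.~Dziembowski, S.~Faust, T.~Lizurej, and M.~Mielniczuk. Strong secret sharing with snitching. In \emph{CRYPTO}, 2025.
\bibitem{CGGL20} E.~Chattopadhyay, J.~Goodman, V.~Goyal, and X.~Li. Extractors for adversarial sources via extremal hypergraphs. In \emph{STOC}, 2020.
\bibitem{CGL16} E.~Chattopadhyay, V.~Goyal, and X.~Li. Non-malleable extractors and codes, with their many tampered extensions. In \emph{STOC}, 2016. arXiv:1505.00107.
\bibitem{CG14} M.~Cheraghchi and V.~Guruswami. Non-malleable coding against bit-wise and split-state tampering. In \emph{TCC}, 2014.
\bibitem{CDDHR99} R.~Cramer, I.~Damg{\aa}rd, S.~Dziembowski, M.~Hirt, and T.~Rabin. Efficient multiparty computations secure against an adaptive adversary. In \emph{EUROCRYPT}, 1999.
\bibitem{CDFPW08} R.~Cramer, Y.~Dodis, S.~Fehr, C.~Padr\'o, and D.~Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In \emph{EUROCRYPT}, 2008.
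\bibitem{CS82} V.~P. Crawford and J.~Sobel. Strategic information transmission. \emph{Econometrica}, 50(6), 1982.
\bibitem{DDWY93} D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung. Perfectly secure message transmission. \emph{J. ACM}, 40(1), 1993.
\bibitem{DWAMM17} C.~Dong, Y.~Wang, A.~Aldweesh, P.~McCorry, and A.~van Moorsel. Betrayal, distrust, and rationality: Smart counter-collusion contracts for verifiable cloud computing. In \emph{CCS}, 2017.
\bibitem{DFLM24} S.~Dziembowski, S.~Faust, T.~Lizurej, and M.~Mielniczuk. Secret sharing with snitching. In \emph{CCS}, 2024. ePrint 2024/1610.
\bibitem{For90} F.~Forges. Universal mechanisms. \emph{Econometrica}, 58(6), 1990.
\bibitem{FW00} M.~Franklin and R.~N. Wright. Secure communication in minimal connectivity models. \emph{J. Cryptology}, 13(1), 2000.
\bibitem{FKY} M.~Fujita, T.~Koshiba, and K.~Yasunaga. Perfectly secure message transmission against rational adversaries. arXiv:2009.07513. Preliminary versions in \emph{GameSec} 2018 and 2019.
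\bibitem{GO08} J.~A. Garay and R.~Ostrovsky. Almost-everywhere secure computation. In \emph{EUROCRYPT}, 2008.
\bibitem{GKMN25} T.~Gong, A.~Kate, H.~K. Maji, and H.~H. Nguyen. Disincentivize collusion in verifiable secret sharing. ePrint 2025/446.
\bibitem{GK18} V.~Goyal and A.~Kumar. Non-malleable secret sharing. In \emph{STOC}, 2018.
\bibitem{GKTZ12} A.~Groce, J.~Katz, A.~Thiruvengadam, and V.~Zikas. Byzantine agreement with a rational adversary. In \emph{ICALP}, 2012.
\bibitem{GUV09} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.
\bibitem{Jac92} M.~O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. \emph{Rev. Econ. Stud.}, 59(4), 1992.
\bibitem{KGPBW25} M.~Kelkar, A.~Ganesh, A.~Partap, J.~Bonneau, and S.~M. Weinberg. Breaking omert\`a: On threshold cryptography, smart collusion, and whistleblowing. In \emph{CCS}, 2025. ePrint 2025/1582.
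\bibitem{KMS19} A.~Kumar, R.~Meka, and A.~Sahai. Leakage-resilient secret sharing against colluding parties. In \emph{FOCS}, 2019.
\bibitem{Mas99} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Rev. Econ. Stud.}, 66(1), 1999.
\bibitem{OY25} S.~Otomo and K.~Yasunaga. Revisiting rational broadcast protocols. ePrint 2025/2118.
\bibitem{RB89} T.~Rabin and M.~Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. In \emph{STOC}, 1989.
\bibitem{SJST11} H.~Shi, S.~Jiang, R.~Safavi-Naini, and M.~A. Tuhin. On optimal secure message transmission by public discussion. \emph{IEEE Trans. Inf. Theory}, 57(1), 2011.
\bibitem{YY23} K.~Yamashita and K.~Yasunaga. Rational broadcast protocols against timid adversaries. In \emph{GameSec}, 2023. ePrint 2023/1479.
\end{thebibliography}

\appendix

\section{Extractors and the Function $F$}\label{sec:ext}

A random variable has min-entropy at least $h$ if it takes no value with probability above $2^{-h}$. We write $\mathcal U$ for an independent uniform string of the appropriate length.

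\begin{theorem}[Strong Seeded Extractors~\cite{GUV09}]\label{thm:guv}
There is a constant $c^*$ with the following property. Let $0<\xi<1/2$, $\nu\ge c^*\log(1/\xi)$, and $\nu'\ge2\nu$. There is a polynomial-time function $\Ext\colon\bin^{\nu'}\times\bin^\sigma\to\bin^\nu$, with $\sigma\le c^*\log(\nu'/\xi)$, such that every $X$ of min-entropy at least $2\nu$ satisfies
\[
2^{-\sigma}\sum_{s\in\bin^\sigma}\Delta(\Ext(X,s),\mathcal U)\le\xi .
\]
\end{theorem}

\begin{theorem}[{\cite[Definition~1.4 and Theorem~1]{CGL16}}]\label{thm:cgl}
There is a constant $0<c_0<1$ such that, for all large $\nu$ and any output length at most $\nu^{c_0}$, there is a polynomial-time function $\nmExt$ on $\bin^\nu\times\bin^\nu$ with the following property. Let $X$ and $W$ be independent, each of min-entropy at least $\nu-\nu^{c_0}$. Let $t\le\nu^{c_0}$. For each $e\in[t]$, let $X_e=f_e(X)$ and $W_e=g_e(W)$, where at least one of $f_e,g_e\colon\bin^\nu\to\bin^\nu$ has no fixed point. Then, with $R=(\nmExt(X_e,W_e))_{e\in[t]}$,
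\[
\Delta\bigl((\nmExt(X,W),R),(\mathcal U,R)\bigr)\le2^{-\nu^{c_0}} .
\]
\end{theorem}

We need the usual extension to randomized tampering.

\begin{lemma}\label{lem:rand}
The conclusion of Theorem~\ref{thm:cgl} holds whenever $t\le\nu^{c_0}$, the tuples $(X,X_1,\dots,X_t)$ and $(W,W_1,\dots,W_t)$ of $\nu$-bit strings are independent, $X$ and $W$ have the stated min-entropy, and for each $e$ either $\Pr[X_e=X]=0$ or $\Pr[W_e=W]=0$.
\end{lemma}

\begin{proof}
For each $z$ in the support of $X$, draw $(f_1(z),\dots,f_t(z))$ from the distribution of $(X_1,\dots,X_t)$ given $X=z$. Outside the support, let each $f_e(z)$ be the complement of $z$. Define the $g_e$ in the same way. Make all draws independent of each other and of $(X,W)$. Applying these random functions to $X$ and $W$ reproduces the given joint distribution. Every possible choice of the functions satisfies the hypothesis of Theorem~\ref{thm:cgl}, and we average over the choices.
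\end{proof}

\paragraph{The function $F$.}
Take $\Ext$ with $\nu'=(4n+3)\nu$ and $\xi=2^{-6\ell}$, and take $\nmExt$ with output length $3\ell$. Choose $\nu$ large enough for both theorems, and such that
\begin{equation}\label{eq:nu}
\nu^{c_0}\ge n^2+2n(\sigma+1)+12\ell+4 .
\end{equation}
Since $\sigma=O(\ell+\log(n\nu))$, some $\nu=\mathrm{poly}(n,\ell)$ suffices. For $u<u'$ in $[n]$, let $\langle u,u'\rangle$ be distinct labels of $2n$ bits. Split each $x_u$ into three fields,
\[
x_u=(s_u,p_u,q_u)\in\bin^\sigma\times\bin^{\nu-2n}\times\bin^{\nu'},
\]
and let $N$ be their total length. Define
\[
F(x_1,\dots,x_n)=\bigoplus_{u<u'}F_{uu'}(x),\qquad
F_{uu'}(x)=\nmExt\bigl(\langle u,u'\rangle\,\|\,p_u,\ \Ext(q_{u'},s_u)\bigr).
\]

\section{Proof of Lemma~\ref{lem:code}}\label{sec:proof}

Write $Y=\val(w)$, $Y'=\val(w')$, and $x'_u=(s'_u,p'_u,q'_u)$.

\paragraph{A reference experiment.}
Let $P_m$ be the distribution of the round when $w\gets\Enc(m)$. Let $Q$ be its distribution when the same strategies are run on a uniformly random word $w$. Under $Q$ the value $Y$ is uniform. So, with $\mu=2^{-2\ell}$, every event $E$ satisfies
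\begin{equation}\label{eq:change}
P_m[E]=Q[E\wedge Y\in C_m]/\mu .
\end{equation}

Let $H_A$ and $H_B$ be the joint views of the two sides. Under $Q$, they are independent given $T$. To see this, note that the inputs of different adversaries are independent under $Q$. The probability of a complete history is therefore a product of one factor for each adversary, depending only on that adversary's view. Every string of the talk that is not internal to one side is recorded in $T$. Hence the histories with $T=\tau$ are exactly the pairs of a value of $H_A$ and a value of $H_B$ that are each consistent with $\tau$, and the probability factors accordingly. The strings sent and delivered on channels outside $A\cup B$ are determined by $\tau$.

Let $Q_j$ be distributed as $\View_j$ under $Q$. For $u\in\{i,k\}$, define
\[
L_u(\tau)=\{z:Q[x'_u=z\mid T=\tau]>2^{3\ell-N}\}.
\]
These objects do not depend on $m$, and $|L_u(\tau)|\le2^{N-3\ell}$. Let $\phi$ be one of the three fields of $x'_u$, and let $f$ be its length. Summing over the other two fields gives
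\begin{equation}\label{eq:light}
Q[\phi=y\wedge\neg\Hit_u\mid T=\tau]\le2^{3\ell-f}\qquad\text{for every } y .
\end{equation}

\paragraph{Cells.}
Fix $j$ and $\Gamma$, and call the indicator of $\View_j\in\Gamma$ the \emph{test bit}. Call a pair $u<u'$ \emph{forward} if $u\in A$ and $u'\in B$. The pair $(i,k)$ is forward. Write
\begin{equation}\label{eq:split}
Y=\alpha\oplus\beta\oplus\bigoplus_{(u,u')\text{ forward}}F_{uu'}(x).
\end{equation}
Here $\beta$ is the sum of the $a_u$ with $u\in B$ and of the terms $F_{uu'}(x)$ with neither index in $A$, and $\alpha$ is the sum of everything that remains. Given $T$, the string $\beta$ is a function of $H_B$. The only terms of $\alpha$ that involve $B$ are the $F_{uu'}(x)$ with $u\in B$ and $u'\in A$. So $\alpha$ is a function of $H_A$ and $(s_u,p_u)_{u\in B}$. Decompose $Y'$ in the same way, with $\alpha'$ and $\beta'$. Put
\[
W=\Ext(q_k,s_i),\qquad W'=\Ext(q'_k,s'_i).
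\]

After $T$, we reveal three further variables in turn.
\begin{enumerate}
\item $\Lambda_1$ consists of $(s_u,p_u,s'_u,p'_u)_{u\in B}$ and the indicator of $\Hit_k$. It has at most $l_1=4n\nu$ bits.
\item $\Lambda_2$ consists of $(s_u,s'_u)_{u\in A}$, $\alpha$, $\alpha'$, the indicators of $\Hit_i$ and of $p_i=p'_i$, and the test bit if $j\notin J_B$. It has at most $l_2=2n\sigma+6\ell+3$ bits.
\item $\Lambda_3$ consists of $\beta$, $\beta'$, the indicators of $\Heavy$ and of $W=W'$, and the test bit if $j\in J_B$. It has at most $l_3=6\ell+3$ bits. Here $\Heavy$ is the event that the value taken by $W'$ has probability above $2^{1-\nu}$ under $Q$, given $(T,\Lambda_1,\Lambda_2)$.
\end{enumerate}
Given $T$ and the earlier variables, $\Lambda_1$ and $\Lambda_3$ are functions of $H_B$, and $\Lambda_2$ is a function of $H_A$. So each step keeps $H_A$ and $H_B$ independent under $Q$, and changes the conditional distribution of only one of them. We call a value of $(T,\Lambda_1,\Lambda_2,\Lambda_3)$ a \emph{cell}. A cell determines $\Hit$, $\Heavy$, and the test bit.

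For $e\in\{1,2,3\}$, call the value of $\Lambda_e$ \emph{rare} if its probability under $Q$, given $T$ and the earlier variables, is below $2^{-l_e-3\ell}$. This happens with probability at most $2^{-3\ell}$. A cell in which $\Hit$ fails is \emph{bad} if some $\Lambda_e$ is rare or $\Heavy$ holds. The other cells in which $\Hit$ fails are \emph{good}.

\paragraph{Bad cells are unlikely.}
Fix $T=\tau$ and a value $\lambda_1$ of $\Lambda_1$ that is not rare and in which $\Hit_k$ fails. By~\eqref{eq:light}, each value of $q'_k$ has conditional probability at most
\[
2^{3\ell-\nu'}\cdot2^{l_1+3\ell}=2^{6\ell-3\nu}\le2^{-2\nu}.
\]
Let $\theta(s)$ be the distance of $\Ext(q'_k,s)$ from uniform under this conditioning. By Theorem~\ref{thm:guv}, the average of $\theta(s)$ over all $s$ is at most $2^{-6\ell}$. The values of $\Ext(q'_k,s)$ that have probability above $2^{1-\nu}$ have total probability at most $2\theta(s)$.

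Revealing $\Lambda_2$ fixes $s'_i$ and does not change the distribution of $H_B$. Revealing $\Lambda_1$ did not change the distribution of $H_A$, so~\eqref{eq:light} still applies to $s'_i$. Therefore
\[
Q[\neg\Hit_i\wedge\Heavy\mid\tau,\lambda_1]\le\sum_s2^{3\ell-\sigma}\cdot2\theta(s)\le2\cdot2^{-3\ell}.
\]
Adding the probabilities of rare values, the cell is bad with probability at most $5\cdot2^{-3\ell}$ under $Q$. By~\eqref{eq:change},
\begin{equation}\label{eq:bad}
P_m[\text{bad}]\le5\cdot2^{-\ell}.
\end{equation}

\paragraph{Extraction in a good cell.}
Condition $Q$ on a good cell, and put $X'=\langle i,k\rangle\,\|\,p'_i$. Then $X'$ is a function of $H_A$, and $W'$ is a function of $H_B$. Of the three variables, only $\Lambda_2$ has affected $H_A$. So by~\eqref{eq:light}, each value of $X'$ has probability at most
\[
2^{3\ell-(\nu-2n)}\cdot2^{l_2+3\ell}=2^{-\nu+2n(\sigma+1)+12\ell+3}.
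\]
Since $\Heavy$ fails and $\Lambda_3$ is not rare, each value of $W'$ has probability at most $2^{1-\nu}\cdot2^{l_3+3\ell}=2^{-\nu+9\ell+4}$. By~\eqref{eq:nu}, both $X'$ and $W'$ have min-entropy at least $\nu-\nu^{c_0}$.

We apply Lemma~\ref{lem:rand} with the sources $X'$ and $W'$, so that the extracted string is $F_{ik}(x')$. There are at most $n^2$ forward terms in $Y$ and $Y'$ together. The cell fixes all seeds $s_u,s'_u$ with $u\in A$. Hence in every forward term the first argument of $\nmExt$ is a function of $H_A$, and the second is a function of $H_B$. For a pair other than $(i,k)$, the first argument always differs from $X'$, because its label does. The cell also fixes $\alpha,\beta,\alpha',\beta'$. The extractor error is at most $2^{-3\ell}$ by~\eqref{eq:nu}. There are two kinds of good cells.

A cell is \emph{changed} if $p_i\ne p'_i$ or $W\ne W'$. The inequality in question then holds throughout the cell, so $F_{ik}(x)$ is also an admissible tampered term. Thus $F_{ik}(x')$ is close to uniform jointly with all the other forward terms of $Y$ and $Y'$. By~\eqref{eq:split},
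\begin{equation}\label{eq:changed}
\Delta\bigl((Y,Y'),(Y,\mathcal U)\bigr)\le2^{-3\ell}.
\end{equation}

Otherwise the cell is \emph{unchanged}, and $F_{ik}(x)=F_{ik}(x')$ throughout it. This common term is close to uniform jointly with the forward terms of all other pairs. It occurs once in $Y$ and cancels in $Y\oplus Y'$. Therefore
\begin{equation}\label{eq:same}
\Delta\bigl((Y,Y\oplus Y'),(\mathcal U,Y\oplus Y')\bigr)\le2^{-3\ell}.
\end{equation}

\paragraph{Returning to the real experiment.}
Recall that $C$ has density at most $2^{-\ell}$. In a changed cell, \eqref{eq:changed} gives
\[
Q[Y\in C_m\wedge Y'\in C\mid\text{cell}]\le2^{-\ell}\,Q[Y\in C_m\mid\text{cell}]+2^{-3\ell}.
\]
In an unchanged cell, \eqref{eq:same} and~\eqref{eq:amd} give
\begin{align*}
Q[Y\in C_m\wedge Y'\in C\wedge Y'\ne Y\mid\text{cell}]&\le2^{1-\ell}\mu+2^{-3\ell},\\
Q[Y\in C_m\mid\text{cell}]&\le\mu+2^{-3\ell}.
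\end{align*}
Multiply each of these three inequalities by $Q[\text{cell}]/\mu$ and sum over the good cells of its kind. For the last one, sum only over the cells whose test bit is $1$. By~\eqref{eq:change}, we obtain
\begin{align}
P_m[\text{changed}\wedge Y'\in C]&\le2\cdot2^{-\ell},\label{eq:f1}\\
P_m[\text{unchanged}\wedge Y'\in C\wedge Y'\ne Y]&\le3\cdot2^{-\ell},\label{eq:f2}\\
P_m[\text{unchanged}\wedge\View_j\in\Gamma]&\le Q[\View_j\in\Gamma]+2^{-\ell}.\label{eq:f3}
\end{align}
On the event $\Pass$, we have $Y'\in C$, and the cell is bad, changed, or unchanged. Part~(a) follows from \eqref{eq:bad}, \eqref{eq:f1}, and~\eqref{eq:f2}. Part~(b) follows from \eqref{eq:bad}, \eqref{eq:f1}, and~\eqref{eq:f3}. The cells depend on $j$ and $\Gamma$, but $L_i$, $L_k$, and $Q_1,\dots,Q_\lambda$ do not, so the bounds hold for all $j$ and $\Gamma$ with the same lists. \qed

\end{document}
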